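# Learning Intersections of Two Half-Spaces in Time Quasipolynomial in the Dimension and Subpolynomial in the Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distribution-free learning algorithm for intersections of two half-spaces over $\{0,1\}^n$, where one half-space has integer weights of total size at most $W$ and the other is arbitrary. For fixed accuracy and confidence it runs in time

$$\exp\Big(O\big(\sqrt{\log W}\,\log^{3/2} n+\log^2 n\big)\Big).$$

Earlier algorithms take time $n^{O(\log W)}$, provided that both half-spaces have weight at most $W$, or time $2^{\tilde O(\sqrt n)}$. The result extends to any Boolean function of a fixed number $k$ of half-spaces, all but one of bounded weight, with $(\log W)^{1-1/k}$ in place of $\sqrt{\log W}$. The algorithm is polynomial regression on a sample from which outliers have been removed. Its analysis uses convexity and Diophantine approximation.

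## 1. Introduction

Blumer, Ehrenfeucht, Haussler and Warmuth [BEHW86] brought geometric concepts into Valiant's model of learning [V84]. They showed that unions of many half-spaces are polynomially learnable when the dimension is fixed. They also showed that a single half-space is polynomially learnable when the dimension grows, if the examples have finite precision. The simplest case covered by neither result is the union or intersection of two half-spaces in growing dimension $n$. A sample of size linear in $n$ suffices for this class, but its computational complexity is still unknown. Finding a consistent pair of half-spaces is NP-hard [BR92], while the cryptographic lower bounds for unrestricted hypotheses need a growing number of half-spaces [T24].

There are two main distribution-free methods. The first represents the concept as the sign of a polynomial. If both half-spaces have weight at most $W$, rational approximation gives such a polynomial of degree $O(\log W)$ [N64], [BRS95]. Klivans, O'Donnell and Servedio [KOS04] deduced a running time of $n^{O(\log W)}$, and [KS08] treats margins in a similar way. Sherstov [S13] showed that this degree cannot be improved. He also showed that degree $n^{\Omega(1)}$ can be necessary when one half-space is a majority function and the other is unrestricted. Bun and Juvekar [BJ26] proved that every fixed feature space in which all intersections of two half-spaces become half-spaces has dimension $2^{\Omega(\sqrt n)}$.

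The second method, due to Alman, Patel and Servedio [APS26], searches for a small region in which the concept is simple. It takes time $2^{\tilde O(\sqrt n)}$ for any fixed number of half-spaces, whatever their weights. A further superpolynomial algorithm for two half-spaces appears in [L26].

Our main result improves on the first method in two respects.

(1) Up to powers of $\log n$, the exponent $\log W$ is replaced by its square root.

(2) Only one of the two half-spaces needs to have bounded weight.

Thus the intersection of an arbitrary half-space with one of quasipolynomial weight is learnable in quasipolynomial time. For $W=2^{n^\alpha}$ with $0<\alpha<1$, our time is $2^{\tilde O(n^{\alpha/2})}$. The best earlier bound we know is $2^{\tilde O(n^{\min(\alpha,1/2)})}$, even when both weights are bounded. We do not obtain polynomial time, and for two unrestricted half-spaces we only match the exponent of [APS26] up to logarithmic factors.

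We avoid the degree lower bounds by asking less of the polynomial. It need only have the correct sign on most of its own mass. Such a polynomial might be concentrated on a single example, but this can be prevented by deleting outliers beforehand, without looking at the labels. Outlier removal for a single half-space is due to [BFKV98] and [DV04], and it was applied to polynomial features in [DKS18]. The new part is the construction of the polynomial. Its main step chooses nearly parallel integer exponent vectors where a convex function has little curvature, in the spirit of Jarník's work on lattice points on convex curves [J1926].

**Notation.** Natural logarithms are written $\ln$, other logarithms have base 2, and $\ell=\ln(n+1)$. Concepts take values in $\{-1,1\}$. Points of a sample $S$ are counted with multiplicity, and $\operatorname{avg}_S$ is the average over $S$. The unit vectors are $e_1,e_2,\dots$, and $e_T=\sum_{i\in T}e_i$. For functions $G_1,\dots,G_k$ we write $G^j=\prod_i G_i^{j_i}$ and $G_T=\prod_{i\in T}G_i$.

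## 2. Learnability of a Fixed Number of Half-Spaces

We begin with a parameter that covers both weights and margins.

**Definition.** The instance space is $X=\{x\in\mathbb Z^n: |x_i|\le 2^b\}$, where $n\ge2$ and $b\ge1$. Since $X$ is finite, every half-space can be written on $X$ as $\operatorname{sgn}u$ for an affine function $u$ with no zero in $X$. Let $P$ be a distribution on $X$ and $L\ge1$ an integer. A half-space has *spread at most $L$* (w.r.t. $P$) if $u$ can be chosen so that

$$2^{-L}\le |u(x)|\le 1\qquad\text{for all $x$ in the support of }P .$$

A half-space $w\cdot x\ge\theta$ on $\{0,1\}^n$ has *weight at most $W$* if $w$ and $\theta$ are integral and $|\theta|+\sum|w_i|\le W$. The function $u=(2(w\cdot x-\theta)+1)/(2W+1)$ shows that its spread is at most $\lceil\log(2W+1)\rceil$ for every $P$. Similarly, suppose that the support of $P$ lies in a ball of radius $R$ that meets the bounding hyperplane, and stays at distance at least $\gamma R$ from that hyperplane. Then the spread is at most $\lceil\log(2/\gamma)\rceil$.

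**Definition.** In the *$(k,L)$-problem* the target is

$$c=f(\operatorname{sgn}u_1,\dots,\operatorname{sgn}u_k),$$

where $f:\{-1,1\}^k\to\{-1,1\}$ is arbitrary and the first $k-1$ half-spaces have spread at most $L$ w.r.t. $P$. There is no condition on the last half-space. The algorithm receives $n,b,k,L,\varepsilon,\delta$ and labeled examples drawn from $P$. With probability at least $1-\delta$ it must return a hypothesis of error at most $\varepsilon$. The hypothesis may have any form, and time bounds include the time to evaluate it.

**Example.** Let $c$ be the intersection of $\{u>0\}$ and $\{v>0\}$. If $|u|=|v|=1$ on every example, then $c=(uv+u+v-1)/2$. Suppose instead that $|u|$ and $|v|$ are close to 1 on average when the examples are weighted by $u^{2i}v^{2j}$. Then

$$u^{2i}v^{2j}(uv+u+v-1)$$

has the correct sign on most of its own mass, although it may have the wrong sign on most examples. We will reach this situation after replacing $u$ and $v$ by monomials in $u,v$ that have the same signs and are nearly maximal at a common point.

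We can now state the main result.

**Theorem 1.** *For each fixed $k\ge2$, the $(k,L)$-problem can be solved in time*

$$\operatorname{poly}\big(b,\tfrac1\varepsilon,\log\tfrac1\delta\big)\cdot\exp\Big(O\big(L^{1-1/k}(\log n)^{1+1/k}+\log^2 n\big)\Big).$$

*The polynomial and the implied constant depend only on $k$.*

The proof is divided into several lemmas. We first reduce learning to the existence of certain polynomials.

**Definition.** For an integer $D\ge1$ put $M=\binom{n+D}{D}$ and $\Lambda=\Lambda_D=(10bM)^4$. Since $M\le(n+1)^D$,

$$\ln\Lambda_D\le 4D\ell+4\ln(10b).\tag{1}$$

A nonempty sample $S$ is *$D$-regular* if $\max_S|p|\le\Lambda_D\operatorname{avg}_S|p|$ for every real polynomial $p$ of degree at most $D$. A polynomial $p$ is a *witness* for $c$ on $S$ if

$$\operatorname{avg}_S(cp)\ \ge\ \tfrac12\operatorname{avg}_S|p|\ >\ 0 .$$

Let $\phi(x)\in\mathbb Z^M$ be the vector of all monomials of degree at most $D$, and put

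$$m=\Lambda^4,\qquad \beta=\ln(mM4^{bD}).$$

Since $D\le M$, we have $\beta\le163\,bM$ and hence $4M^2\beta\le\Lambda$. The next lemma is a form of the outlier removal lemma of [BFKV98], [DV04].

**Lemma 2.** *Given a sample $S$ of $m$ points of $X$, one can find in time polynomial in $\Lambda$ a subsample $S'$ with $|S'|\ge m/2$ and the following property. Let $R$ be the set of all $x\in X$ such that*

$$p(x)^2\le\frac{\Lambda}{m}\sum_{x'\in S'}p(x')^2\qquad\text{for every $p$ of degree at most }D.\tag{2}$$

*Then $S'$ consists of exactly the points of $S$ that lie in $R$. Moreover, $S'$ is $D$-regular.*

**Proof.** Start with $S'=S$, and let $\Sigma=\sum_{x\in S'}\phi(x)\phi(x)^{\mathsf T}$, with pseudoinverse $\Sigma^+$. Condition (2) says that $\phi(x)$ lies in the range of $\Sigma$ and that $\lambda(x)=\phi(x)^{\mathsf T}\Sigma^+\phi(x)$ is at most $\Lambda/m$. As long as some point of $S'$ violates (2), delete it and recompute $\Sigma$.

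The product of the nonzero eigenvalues of $\Sigma$ is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. It is at most $e^{\beta M}$, since the trace of $\Sigma$ is at most $e^\beta$. Deleting $x$ either lowers the rank of $\Sigma$, or keeps its range and multiplies this product by $1-\lambda(x)\le e^{-\Lambda/m}$. The rank drops at most $M$ times, and at each positive rank there are at most $\beta Mm/\Lambda$ other deletions. The total number of deletions is therefore at most

$$M+M^2\beta m/\Lambda\le m/2 .$$

The right side of (2) only decreases during the process, so a deleted point violates (2) at the end as well. Finally, (2) gives $\max_{S'}p^2\le(\Lambda/m)\max_{S'}|p|\cdot\sum_{S'}|p|$. Hence

$$\max_{S'}|p|\le\frac\Lambda m\sum_{S'}|p|\le\Lambda\operatorname{avg}_{S'}|p| .\tag{3}$$

This proves regularity. □

We use the boosting theorem of Schapire [S90] and Freund [F95] in the following form. Suppose that for every distribution on a set $X_0$, an algorithm with time bound $t$ finds, with probability at least $3/4$, a hypothesis of error at most $1/2-\gamma$ for the target. Then for every distribution on $X_0$, error $\varepsilon$ can be achieved with probability $1-\delta$ in time polynomial in $t$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\delta)$.

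**Proposition 3.** *Suppose that $c$ has a witness of degree at most $D$ on every $D$-regular sample contained in the support of $P$. Then an algorithm that is given $D$ learns $c$ w.r.t. $P$ in time polynomial in $\Lambda_D$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** Let $X_0$ be the support of $P$. Draw a sample $S$ of size $m$ from any distribution on $X_0$, and apply Lemma 2. Let $g$ be a polynomial of degree at most $D$ that gives the least squares fit to the labels on $S'$. Explicitly,

$$g(x)=\phi(x)^{\mathsf T}\Sigma^+y,\qquad y=\sum_{x\in S'}c(x)\phi(x).$$

Let $p$ be a witness on $S'$, and take norms and inner products to be sums over $S'$. By (3), $\|p\|_2^2\le(\Lambda/m)\|p\|_1^2$. Since $g$ is the orthogonal projection of $c$ onto the polynomials of degree at most $D$,

$$\|g\|_2\ \ge\ \frac{\langle c,p\rangle}{\|p\|_2}\ \ge\ \frac12\sqrt{\frac m\Lambda},\qquad \langle c,g\rangle=\|g\|_2^2 .$$

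Let $g_R$ equal $g$ on $R$ and $0$ elsewhere. By (2), the function $\tilde g=\sqrt{m/\Lambda}\;g_R/\|g\|_2$ takes values in $[-1,1]$. It vanishes on the deleted points, so

$$\operatorname{avg}_S(c\tilde g)=\frac1m\sqrt{\frac m\Lambda}\,\|g\|_2\ \ge\ \frac1{2\Lambda}.$$

If $\theta$ is uniform in $[-1,1]$, the expectation of $\operatorname{sgn}(\tilde g(x)-\theta)$ is $\tilde g(x)$. Hence some hypothesis $h$ of the form "predict 1 if and only if $g_R(x)>\theta$" has $\operatorname{avg}_S(ch)\ge1/(2\Lambda)$. We find one by trying $\theta=-\infty$ and each value of $g_R$ on $S$.

The counting argument in the Appendix shows that, with probability at least $3/4$, the true error of $h$ is at most $1/2-1/(8\Lambda)$. All the computations are rational linear algebra and take time polynomial in $\Lambda$. The boosting theorem completes the proof. □

It remains to construct witnesses. The next two lemmas find a weighting under which given functions have nearly constant absolute values.

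**Definition.** For a function $F$ on $\mathbb R^k$ and $T\subseteq\{1,\dots,k\}$, let

$$\Delta_TF(j)=F(j)-2F(j+e_T)+F(j+2e_T).$$

**Lemma 4.** *Let $k\ge1$ and let $J$ be a positive even integer. Let $F$ be convex on $\mathbb R^k$, and suppose that its values at the integer points of $[0,3J]^k$ lie in an interval of length $K$. Then there is a point $j\in[J,2J)^k$ with even integer coordinates such that*

$$\Delta_TF(j)\le 2k4^kK/J^2\qquad\text{for every }T .$$

**Proof.** Fix a nonempty $T$. Partition the integer points of $[J,2J)^k$ into maximal runs

$$j_0,\ j_0+e_T,\ \dots,\ j_0+(s-1)e_T .$$

The first point of each run has a coordinate equal to $J$, so there are at most $kJ^{k-1}$ runs.

For a given run put $F_i=F(j_0+ie_T)$. The points with $-J\le i\le s+J$ lie in $[0,3J]^k$. The sum of $\Delta_TF$ over the run telescopes, and convexity bounds it by

$$(F_{s+1}-F_s)-(F_1-F_0)\ \le\ \frac{F_{s+J}-F_s}{J}-\frac{F_0-F_{-J}}{J}\ \le\ \frac{2K}J .$$

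Thus the sum of $\Delta_TF(j)$ over all $T$ and all integer points $j\in[J,2J)^k$ is at most $2^k\cdot2kKJ^{k-2}$. Every term is nonnegative. Averaging over the $(J/2)^k$ points with even coordinates gives the result. □

**Lemma 5.** *Let $G_1,\dots,G_k$ have no zero on a sample $S$, and let $\omega>0$ on $S$. Then*

$$F(j)=\ln\operatorname{avg}_S\Big(\omega\prod_i|G_i|^{j_i}\Big)$$

*is convex on $\mathbb R^k$. Let $j$ have nonnegative even integer coordinates, and let $\nu$ be the distribution on $S$ proportional to $\omega G^j$.*

*(a) If $\Delta_TF(j)\le\eta\le1$ and $\mu_T=\mathrm E_\nu|G_T|$, then*
$$\mathrm E_\nu\big|G_T/\mu_T-\operatorname{sgn}G_T\big|\le\sqrt{2\eta}.$$

*(b) If a polynomial $p$ equals $\omega G^j\psi$ on $S$, where $\mathrm E_\nu|\psi-c|\le1/3$, then $p$ is a witness for $c$ on $S$.*

**Proof.** Convexity is Hölder's inequality. For (a), we have

$$\mathrm E_\nu\big(|G_T|/\mu_T-1\big)^2=e^{\Delta_TF(j)}-1\le2\eta,$$

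and we apply the Cauchy–Schwarz inequality. For (b), we have $\mathrm E_\nu(c\psi)\ge2/3$ and $\mathrm E_\nu|\psi|\le4/3$. □

To use Lemma 4 with a small $K$, we need functions $G_i$ that have the signs of the $u_i$ and are all nearly maximal at one point. The following lemma supplies the exponents of such monomials. Its proof uses Khinchin's flatness theorem (see [KL88]). This says that there is a constant $w_k\ge1$ such that every convex body $\Gamma\subset\mathbb R^k$ without integer points satisfies

$$\max_{a\in\Gamma}y\cdot a-\min_{a\in\Gamma}y\cdot a\le w_k$$

for some nonzero $y\in\mathbb Z^k$.

**Lemma 6.** *For each $k\ge2$ there are constants $q_k$ and $C_k$ with the following property. Let $Z$ be a finite nonempty subset of $[-L,0]^{k-1}\times\mathbb R$, and put $H(a)=\max_{z\in Z}a\cdot z$. For every integer $q\ge q_k$ there are a point $z^*\in Z$ and vectors $a^1,\dots,a^k\in\{1,\dots,5q\}^k$ such that, for each $i$,*

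$$a^i\equiv e_i \pmod 2\qquad\text{and}\qquad H(a^i)-a^i\cdot z^*\le C_k\,L\,q^{-(k+1)/(k-1)} .$$

**Proof.** Put

$$r=k-1,\qquad w=w_k,\qquad A=48w^2,\qquad Q=q^{1/r},\qquad \rho=\frac{rA}{qQ},$$

and assume $q>A$. The function $\Phi(t)=H(t,1)$ is convex on $\mathbb R^r$. We choose $t$ uniformly in $[1,2]^r$ and show that it has two properties with positive probability.

*Small curvature.* Fix all coordinates except the $i$-th, and let $d(s)$ be the increase in $\Phi$ when that coordinate moves from $s$ to $s+\rho$. The hypothesis on $Z$ gives $-L\rho\le d(s)\le0$. Hence

$$\int_1^2\big(d(s)-d(s-\rho)\big)\,ds=\int_{2-\rho}^2d(s)\,ds-\int_{1-\rho}^1d(s)\,ds\ \le\ L\rho^2 .$$

The integrand is nonnegative by convexity. By Markov's inequality, with probability at least $1/2$,

$$\sum_{i=1}^r\big(\Phi(t+\rho e_i)-2\Phi(t)+\Phi(t-\rho e_i)\big)\le2rL\rho^2.\tag{4}$$

*No short approximate relation.* The second property is that

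$$\operatorname{dist}(y\cdot t,\mathbb Z)>2w/q\quad\text{for all nonzero }y\in\mathbb Z^r\text{ with }\|y\|_\infty\le wQ/A.\tag{5}$$

There are at most $(3wQ/A)^r$ such vectors $y$. For each of them, $y\cdot t$ is uniform modulo 1. Since $Q^r=q$, condition (5) fails with probability at most

$$(3wQ/A)^r\cdot 4w/q\ \le\ 12w^2/A\ =\ 1/4 .$$

Fix a point $t$ satisfying (4) and (5), and let

$$\Gamma=\{a\in\mathbb R^k:\ q\le a_k\le2q,\ \ |a_i-t_ia_k|\le A/Q\ \text{ for } i\le r\}.$$

We claim that $\Gamma$ contains an integer point in every class modulo 2. Otherwise $(\Gamma-e)/2$ has no integer point for some $e\in\{0,1\}^k$. The width of this body along $(y,y_k)\in\mathbb Z^r\times\mathbb Z$ is

$$\frac q2\,|y\cdot t+y_k|+\frac AQ\,\|y\|_1 .$$

By the flatness theorem, this is at most $w$ for some nonzero $(y,y_k)$. If $y=0$, that contradicts $q>2w$. If $y\ne0$, it contradicts (5). This proves the claim.

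Choose integer points $a^i\in\Gamma$ with $a^i\equiv e_i\pmod2$. Their entries lie between $q-A$ and $4q+A$, and hence in $\{1,\dots,5q\}$.

Let $z^*\in Z$ maximize $(t,1)\cdot z$, and put $B(t')=\Phi(t')-(t',1)\cdot z^*$. This function is convex and nonnegative, and $B(t)=0$. By (4), $B(t\pm\rho e_i)\le2rL\rho^2$ for every $i$. By convexity, the same bound holds whenever $\|t'-t\|_1\le\rho$.

For $a\in\Gamma$, the point $t'=(a_1,\dots,a_r)/a_k$ satisfies $\|t'-t\|_1\le rA/(qQ)=\rho$. Therefore

$$H(a)-a\cdot z^*=a_kB(t')\le4qrL\rho^2=\frac{4r^3A^2L}{qQ^2}.$$

Since $qQ^2=q^{(k+1)/(k-1)}$, the lemma follows. □

**Proof of Theorem 1.** Let $q$ be the least integer with $q\ge q_k$ and $q\ge(L/\ell)^{(k-1)/(2k)}$. The bound in Lemma 6 is then at most

$$\kappa=C_k\,q\,\ell .$$

Let $J$ be the least even integer with $J\ge C\big(q\ell+\sqrt{\ln(10b)}\big)$, where $C$ is a constant to be chosen, and put

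$$D=15k^2qJ,\qquad K=3kJ\kappa+\ln\Lambda_D .$$

By (1),

$$K\le(3kC_k+60k^2)\,Jq\ell+4\ln(10b).$$

So if $C$ is large enough in terms of $k$, then

$$2k4^kK/J^2\ \le\ \eta,\qquad\text{where }\eta=2^{-k}/18.\tag{6}$$

Let $S$ be a $D$-regular sample in the support of $P$. Choose $u_1,\dots,u_{k-1}$ as in the definition of spread, and apply Lemma 6 to the points

$$(\ln|u_1(x)|,\dots,\ln|u_k(x)|),\qquad x\in S .$$

Let $x^*\in S$ correspond to $z^*$, and define

$$G_i=e^{-H(a^i)}\prod_{l=1}^k u_l^{\,a^i_l},\qquad i=1,\dots,k .$$

Each $G_i$ is a polynomial of degree at most $5kq$, and Lemma 6 gives

$$\operatorname{sgn}G_i=\operatorname{sgn}u_i\ \text{ on }S,\qquad\max_S|G_i|=1,\qquad|G_i(x^*)|\ge e^{-\kappa}.$$

Let $F$ be as in Lemma 5, with $\omega=1$. If $j$ is an integer point of $[0,3J]^k$, then $G^j$ has degree at most $D$. Regularity gives

$$0\ \ge\ F(j)\ \ge\ \ln|G^j(x^*)|-\ln\Lambda_D\ \ge\ -K .$$

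By Lemma 4 and (6), there is a point $j\in[J,2J)^k$ with even coordinates such that $\Delta_TF(j)\le\eta$ for all $T$.

Expand $f(\sigma)=\sum_T\hat f(T)\prod_{i\in T}\sigma_i$. Then $c=\sum_T\hat f(T)\operatorname{sgn}G_T$ on $S$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_T|\hat f(T)|\le2^{k/2}$. Put

$$\psi=\sum_T\hat f(T)\,G_T/\mu_T .$$

By Lemma 5(a), $\mathrm E_\nu|\psi-c|\le2^{k/2}\sqrt{2\eta}=1/3$. By Lemma 5(b), $G^j\psi$ is a witness. Its degree is at most $D$, so Proposition 3 applies.

To bound the time, note that

$$D\ell=O\big(q^2\ell^2+q\ell\sqrt{\ln(10b)}\big)=O\big(q^2\ell^2+\ln(10b)\big)$$

and that $q^2\ell^2=O(L^{1-1/k}\ell^{1+1/k}+\ell^2)$. The theorem now follows from (1). □

The monomials $G_i$ occur only in the analysis. The algorithm removes outliers, solves least squares problems and boosts.

**Corollary 7.** *The following classes over $\{0,1\}^n$ are learnable under every distribution, in time $\operatorname{poly}(1/\varepsilon,\log(1/\delta))$ times the stated bound.*

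*(a) Intersections or unions of two half-spaces, one of which has weight at most $W$:*
$$\exp\Big(O\big(\sqrt{\log W}\log^{3/2}n+\log^2n\big)\Big).$$

*(b) Intersections or unions of two polynomial threshold functions of degree at most $d$, one of which has integer coefficients with absolute values summing to at most $W$:*
$$\exp\Big(O\big(\sqrt{\log W}\,(d\log n)^{3/2}+(d\log n)^2\big)\Big).$$

**Proof.** Part (a) is Theorem 1 with $k=2$ and $b=1$. For (b), use the monomials of degree at most $d$ as coordinates. There are at most $(n+1)^d$ of them. □

For every fixed $\alpha>0$, the bound in (a) is at most $W^{\alpha}n^{O(\log^2n)}$. For fixed $d$, the bound in (b) is $2^{o(n)}$ whenever $\log W=o(n^2/\log^3n)$. Every half-space on $\{0,1\}^n$ has weight $2^{O(n\log n)}$ [M71], so (a) also gives time $2^{O(\sqrt n\log^2n)}$ with no assumption on the weights.

## 3. Many Half-Spaces

Theorem 1 treats $k$ as a constant. When $k$ grows, we can replace Lemma 6 by the rational functions of [N64] and [BRS95]. This gives up the improvement in $L$, but still allows one unrestricted half-space.

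**Theorem 8.** *For all $k\ge2$, the $(k,L)$-problem can be solved in time*

$$\operatorname{poly}\big(b,\tfrac1\varepsilon,\log\tfrac1\delta\big)\cdot n^{O(Lk\log k+\log n)} .$$

*The polynomial and the implied constant are absolute.*

**Proof.** Put $r=k-1$, and let $s$ be the least even integer with $3^s\ge24r$. Define

$$\pi(y)=\prod_{i=0}^L(y+2^{-i})^s,\qquad \pi_\pm(y)=\pi(y)\pm\pi(-y).$$

If $2^{-L}\le y\le1$, then $y\le2^{-i}\le2y$ for some $i\in\{0,\dots,L\}$. Comparing factors gives $0\le\pi(-y)\le3^{-s}\pi(y)$. So for $2^{-L}\le|y|\le1$, the ratio $\pi_-(y)/\pi_+(y)$ lies in $[-1,1]$ and is within $2\cdot3^{-s}$ of $\operatorname{sgn}y$. For the same $y$,

$$2^{-sL(L+1)}\le\pi_+(y)\le2^{s(L+1)+1}.$$

Put $\omega=\prod_{i\le r}\pi_+(u_i)$ and $D_0=rs(L+1)$. Then $\omega$ has degree at most $D_0$. On the support of $P$ it is positive, and the values of $\ln\omega$ lie in an interval of length at most $rs(L+1)^2\le D_0^2$.

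Write the multilinear extension of $f$ as $f_0(\sigma)+f_1(\sigma)\sigma_k$, where $\sigma=(\sigma_1,\dots,\sigma_r)$. On $[-1,1]^r$, the functions $f_0,f_1$ and their first partial derivatives are bounded by 1 in absolute value. Let $\psi_0$ and $\psi_1$ be obtained from $f_0$ and $f_1$ by substituting $\sigma_i=\pi_-(u_i)/\pi_+(u_i)$. Then $\omega\psi_0$ and $\omega\psi_1$ are polynomials of degree at most $D_0$. On the support of $P$,

$$|\psi_1|\le1,\qquad|\psi_0+\psi_1\operatorname{sgn}u_k-c|\le4r3^{-s}\le1/6.\tag{7}$$

Let $J$ be the least even integer with $J\ge C\big(D_0+\ell+\sqrt{\ln(10b)}\big)$. Put $D=D_0+3J$ and $K=D_0^2+\ln\Lambda_D$. By (1), we have $8K/J^2\le1/72$ if the absolute constant $C$ is large enough.

Let $S$ be a $D$-regular sample in the support of $P$. Put $G=u_k/\max_S|u_k|$ and $F(j)=\ln\operatorname{avg}_S(\omega|G|^j)$. For integers $0\le j\le3J$, regularity gives

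$$\ln\min_S\omega-\ln\Lambda_D\ \le\ F(j)\ \le\ \ln\max_S\omega .$$

These values lie in an interval of length $K$. Lemmas 4 and 5(a), applied in one variable, give an even $j<2J$ and a number $\mu>0$ such that

$$\mathrm E_\nu|G/\mu-\operatorname{sgn}u_k|\le1/6,$$

where $\nu$ is proportional to $\omega G^j$. By (7) and Lemma 5(b), the polynomial $\omega G^j(\psi_0+\psi_1G/\mu)$ is a witness of degree at most $D$.

Finally, $D\ell=O(D_0\ell+\ell^2+\ln(10b))$ and $D_0=O(Lk\log k)$. Proposition 3 and (1) give the stated time. □

Thus any Boolean function of one arbitrary half-space and polylogarithmically many half-spaces of quasipolynomial weight is learnable in quasipolynomial time, under every distribution on $\{0,1\}^n$.

## 4. Open Problems

Polynomial learnability of the intersection of two half-spaces remains open, even when both have polynomial weight. In that case our bound is $n^{O(\log n)}$, the same as in [KOS04].

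The most direct question is how far the dependence on $L$ can be reduced. For $k=2$, any exponent below $1/2$ would give an algorithm faster than $2^{\sqrt n}$ for two arbitrary half-spaces on the cube. Replacing $\sqrt L$ by a power of $\log L$ would give quasipolynomial time.

Our algorithms also depend on the precision $b$, through the determinant bound in Lemma 2. Can this dependence be removed, so that the results hold in the real-number model discussed in [BEHW86]?

## Appendix

We complete the proof of Proposition 3 by bounding the true error of $h$.

Unless $\theta=-\infty$, the hypothesis $h$ is determined by the matrix $\Sigma$, the vector $y$, and a point of $X$ at which $g_R$ takes the value $\theta$. Together these consist of at most $M^2+2M$ integers, each of absolute value at most $e^\beta$. Each such integer has at most $e^{2\beta}$ possible values. Hence $h$ belongs to a set, fixed before the sample is drawn, of size at most

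$$1+e^{6M^2\beta}\le e^{2\Lambda}.$$

For any one hypothesis, Hoeffding's inequality shows that $\operatorname{avg}_S(ch)$ exceeds $\mathrm E(ch)$ by more than $1/(4\Lambda)$ with probability at most $e^{-m/(32\Lambda^2)}$. Since $m=\Lambda^4$ and $\Lambda\ge10^4$, the probability that this happens for some hypothesis in the set is at most

$$e^{2\Lambda-\Lambda^2/32}<1/4 .$$

Outside this event $\mathrm E(ch)\ge1/(4\Lambda)$, so the error of $h$ is at most $1/2-1/(8\Lambda)$. □
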